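# Detecting Every Dependent Volterra Series with a Mixed Portmanteau Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed portmanteau tests examine correlations between powers of residuals, two time points at a time. We ask which kinds of dependence escape them. For a Volterra process driven by one Gaussian noise, with any finite degree and possibly infinite memory, it is shown that nothing escapes once enough powers are used. Either the process is a polynomial of an all-pass filtered copy of the noise, and hence iid, or every high even power is positively correlated with the square at some nearby time. In particular, pairwise independence implies independence for these processes. Versions are proved for multivariate series and, under finite memory, for skewed noise. A test of independence is obtained that is consistent against all of these alternatives. No fixed number of powers suffices, and the test based on residuals and their squares already misses a process of degree two.

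**Keywords:** Generalized correlation; Nonlinear time series; Pairwise independence; Portmanteau test; Volterra series.

## 1. Introduction

Once a linear model has been fitted to a time series, the usual next step is to look for dependence in its residuals. The autocorrelations of the residuals [18] and of their squares [22] are the standard tools. Mahdi and Fisher [19] combine these with the cross-correlations between residuals and squares in one log-determinant statistic. They report good power against several polynomial models, and suggest higher powers and multivariate series as extensions.

This raises a question: *if all powers are added, which polynomial models remain undetected?* There are two reasons to expect that some do. A correlation involves only two time points, and a stationary sequence can be pairwise independent without being independent [10]. Moreover, powers see only moments, and even the cube of a normal variable is not determined by its moments [1].

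This article shows that neither obstruction occurs for Volterra processes driven by one Gaussian noise. Unless such a process is iid, the ratio $E(z_0^{2j}z_k^2)/E(z_0^{2j})$, maximized over a fixed finite set of nonzero lags, grows at least linearly in $j$. Thus every form of serial dependence in this class appears as a clustering of large values. We also identify all iid members of the class, and show that higher powers are necessary.

Section 2 describes the models and reviews related work. Section 3 defines the extended statistic, proves the main results and gives a permutation algorithm. Section 4 constructs dependent processes that a fixed number of powers cannot see. Section 5 treats the models simulated in [19], and Section 6 discusses limitations.

## 2. Volterra Time Series Modeling

Let $e_t$, $t\in\mathbb Z$, be iid $\mathcal N(0,I_d)$ vectors, with $d=1$ unless stated otherwise. For $h\in\mathcal H=\ell^2(\mathbb Z;\mathbb R^d)$ write $\langle h,e\rangle=\sum_t h(t)'e_t$ and $(Sh)(t)=h(t-1)$. A *polynomial* in the noise is a random variable

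$$Z=\sum_{l=0}^D I_l(f_l),\qquad f_l\in\mathcal H^{\odot l},$$

where $I_l$ is the multiple Wiener–Itô integral and $\odot$ is the symmetric tensor product. These are exactly the $L^2$ limits of ordinary polynomials of degree at most $D$ in finitely many $e_t$. If $f_D\neq0$, then $Z$ has *degree* $D$ and *leading kernel* $f_D$. A *Volterra process* is the stationary ergodic sequence $z_t=Z(e_{t+\cdot})$. Infinite memory must be allowed because inverting a fitted moving average produces it.

We use the following standard facts [11], where $\|\cdot\|_s$ is the $L^s$ norm.

**(F1)** Polynomials form an algebra in which degrees are subadditive. The difference $I_l(h_1\odot\cdots\odot h_l)-\prod_i\langle h_i,e\rangle$ has degree less than $l$. If $\deg Z\le l$ and $s\ge2$, then $\|Z\|_s\le s^{l/2}\|Z\|_2$.

**(F2)** Write $Z^h=Z(e+h)$ for $h\in\mathcal H$. Every nonnegative measurable $G$ satisfies $E(G^h\Lambda_h)=EG$, where $\Lambda_h=\exp(-\langle h,e\rangle-|h|^2/2)$. Also
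$$I_l(f)^h=\sum_{i=0}^l\binom li I_{l-i}\big(f(h^{\otimes i},\cdot)\big).$$

**(F3)** For a closed subspace $\mathcal K$, let $\mathcal F(\mathcal K)=\sigma(\langle h,e\rangle:h\in\mathcal K)$. Conditioning on $\mathcal F(\mathcal K)$ projects each $f_l$ onto $\mathcal K^{\odot l}$. Suppose $\mathcal U$ has a finite orthonormal basis $(u_a)$ and $\xi=(\langle u_a,e\rangle)_a$. Then a polynomial of degree at most $l$ can be written $\sum_{|\alpha|\le l}Z_\alpha\xi^\alpha$, where $Z_\alpha$ is an $\mathcal F(\mathcal U^\perp)$-measurable polynomial of degree at most $l-|\alpha|$.

A symmetric kernel $f$ lies in $\mathcal K^{\odot l}$ exactly when all the vectors $f(h_1,\ldots,h_{l-1},\cdot)$ lie in $\mathcal K$. For nonconstant $Z$, let $\mathcal L(Z)$ be the closed span of these vectors for the leading kernel.

We call this Gaussian setting **(G)**. To accommodate skewness we also consider setting **(N)**. There the $e_t$ are real and iid with density $\exp(-V)$, and for some $0<\theta\le2$ and $c,K>0$,

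$$c|x|^\theta-K\le V(x)\le K|x|^\theta+K,\qquad V(x+h)+V(x-h)-2V(x)\le Kh^2 .$$

Normal, skewed normal, logistic and finite normal mixture distributions all qualify. Under (N), polynomials are ordinary polynomials in finitely many $e_t$, and vectors $h$ have finite support. Under (G) we put $\theta=2$.

### 2.1. Portmanteau and Independence Review

The generalized correlations of a series $\varepsilon_t$ are $\rho_{ij}(k)=\mathrm{corr}(\varepsilon_t^i,\varepsilon_{t+k}^j)$; see [17, 25]. The statistic of [19] is $C_m=-(n/m)\log|\hat R(m)|$. Here $\hat R(m)$ is a block Toeplitz matrix that holds $\hat\rho_{ij}(k)$ for $i,j\le2$ and $1\le|k|\le m$, and it equals the identity when these vanish. The determinant form comes from [24, 20]. Tests based on a finite list of other transformations appear in [7, 12]. The test of [9] uses characteristic functions and is designed to detect all pairwise dependence.

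Conditions under which uncorrelatedness implies independence have a long history. Kawada [14] showed that two quadratic forms in centered normal variables are independent if their first and second powers are uncorrelated. Building on [27], Rosiński and Samorodnitsky [26] proved that two multiple integrals are independent if their squares are uncorrelated; see [23, 21] for extensions. These results concern variables with a *single* term $I_l(f_l)$. They do not cover a linear term plus a quadratic one, and Theorem 4.2 shows that their conclusion then fails.

For general polynomials, Kagan, Linnik and Rao [13] conjectured that two independent polynomials of a normal vector must depend on orthogonal sets of coordinates. This holds in degree two [5, 16], for nonnegative convex polynomials [8], and for certain sums of squares of multiple integrals [21]. We do not use or decide that conjecture. We obtain its conclusion for the terms of a Volterra process, with no restriction on the degree, the shape or the number of variables, and from a hypothesis much weaker than independence.

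## 3. Proposed Test Statistic

Let $\hat\varepsilon_1,\ldots,\hat\varepsilon_n$ be the residuals, computed with zero initial values, from a fitted ARMA model $\Phi(B)(z_t-\mu)=\Theta(B)\varepsilon_t$. Form the usual sample autocovariance matrices of $(\hat\varepsilon_t,\hat\varepsilon_t^2,\ldots,\hat\varepsilon_t^r)'$ at lags $0,\ldots,m$. Arrange them in a block Toeplitz matrix $\hat\Gamma_r(m)$ of order $r(m+1)$, and define

$$C_{m,r}=-\frac nm\log\frac{|\hat\Gamma_r(m)|}{|\hat\Gamma_r(0)|^{m+1}}\in[0,\infty].$$

We set $C_{m,r}=0$ if the denominator vanishes. Up to scaling, this is the statistic of [20] applied to powers. For $r=2$ it is $C_m$ with the lag-zero cross-correlation retained and standardized out.

### 3.1. Consistency of Proposed Statistic

We proceed through five lemmas on the behavior of the noise when one polynomial is very large. Fix a polynomial $X$ of degree $D\ge1$ and define the tilted laws

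$$P_j(A)=E(X^{2j}1_A)/E(X^{2j}),\qquad j\ge1,$$

with expectations $E_j$. Limits are taken along a fixed infinite set $J$ of integers. A variable $Y$ is *tight* if its laws under $P_j$, $j\in J$, are tight. It is *small* if $Y/\sqrt j\to0$ in $P_j$-probability. Positive constants $c$ and $K$ may change from line to line but do not depend on $j$.

Under (G), the tilt moves the noise a distance of order $\sqrt j$, as in the large deviation theory of Gaussian polynomials [2]. The key point is that it does not concentrate the noise on a scale finer than one in any fixed direction. We express this through contiguity, in Le Cam's sense [28, Ch. 6].

**Lemma 3.1.** *Under (G) or (N), there are $c,K>0$ such that, for every $j$ and every polynomial $Z$,*
$$P_j\big(|X|<cj^{D/\theta}\big)\le4^{-j},\qquad P_j\big(|Z|>K\|Z\|_{4j}\big)\le4^{-j}.$$
*If $\deg Z\le l$, then $\|Z\|_{4j}=O(j^{l/\theta})$.*

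*Proof.* The last claim is (F1) under (G). Under (N) it follows from Hölder's inequality and $\|e_0\|_s\le Ks^{1/\theta}$.

We next show that $\|X\|_{2j}\ge cj^{D/\theta}$. If $X$ is an ordinary polynomial, take a closed cube on which its leading homogeneous part has no zero. The dilation of this cube by $j^{1/\theta}$ has probability at least $\exp(-Kj)$. On it, $|X|\ge cj^{D/\theta}$ for large $j$, which gives the bound. Under (G), choose a unit vector $u$ with $\langle f_D,u^{\otimes D}\rangle\ne0$. Then $E(X\mid\langle u,e\rangle)$ is an ordinary polynomial of degree $D$ in one normal variable, and Jensen's inequality gives the bound for $X$.

The first claim now follows from $P_j(|X|<\|X\|_{2j}/2)\le4^{-j}$. We also have $\|X\|_{4j}\le K_0\|X\|_{2j}$ for some $K_0$. The Cauchy–Schwarz inequality therefore gives $P_j(A)\le K_0^{2j}P(A)^{1/2}$. Since $P(|Z|>K\|Z\|_{4j})\le K^{-4j}$, the second claim holds with $K=2K_0$. ∎

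**Lemma 3.2.** *Under (G) or (N), fix $h$. If $Y$ is tight, so is $Y^h$. If $Y$ is small, so is $Y^h$.*

*Proof.* Under (N), the change of variables in (F2) holds with $\Lambda_h=\exp\sum_t\{V(e_t)-V(e_t+h(t))\}$. In both settings $\Lambda_h\Lambda_{-h}\ge\exp(-K|h|^2)$. Define $L_h=\Lambda_h(X^h/X)^{2j}$ on $\{X\ne0\}$, an event of $P_j$-probability one. Then

$$E_j(G^hL_h)\le E_jG\quad\text{for all }G\ge0,\qquad\text{and so}\qquad E_jL_{\pm h}\le1. \tag{1}$$

We can write $X^{\pm h}=X\pm X_1+X_\pm$, where $\deg X_1\le D-1$ and $\deg X_\pm\le D-2$. Hence $X^hX^{-h}-X^2$ has degree at most $2D-2$. By Lemma 3.1, with $P_j$-probability tending to one,

$$\left|\frac{X^hX^{-h}}{X^2}-1\right|\le Kj^{-2/\theta}\le\frac Kj .$$

On this event $L_hL_{-h}\ge c$ for large $j$. Markov's inequality applied to $L_{-h}$ then gives $P_j(L_h<\eta)\le\eta/c+o(1)$ for each $\eta>0$. Taking $G=1\{|Y|>b\}$ in (1), we obtain, uniformly in $b$,

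$$P_j(|Y^h|>b)\le\eta^{-1}P_j(|Y|>b)+\eta/c+o(1).$$

Both assertions follow because $\eta$ is arbitrary. ∎

The next three lemmas assume (G), with any $d$.

**Lemma 3.3.** *The set $\mathcal V_X=\{h:\langle h,e\rangle\text{ is small}\}$ is a closed subspace, and the following hold.*

1. *$\mathcal L(Y)\subset\mathcal V_X$ for every small nonconstant polynomial $Y$.*
2. *The leading kernel of $X$ has a nonzero projection onto $(\mathcal V_X^\perp)^{\odot D}$.*

*Proof.* By Lemma 3.1 and (F1), $P_j(|\langle h,e\rangle|>K|h|\sqrt j)\le4^{-j}$, with $K$ independent of $h$. So the subspace $\mathcal V_X$ is closed.

Let $Y$ be small, with degree $l$ and leading kernel $f$. By Lemma 3.2, the operation $Y\mapsto Y^h-Y$ preserves smallness. Apply it with $h_1,\ldots,h_{l-1}$ in turn. By (F2), the result is $l!\,\langle f(h_1,\ldots,h_{l-1},\cdot),e\rangle$ plus a constant. This proves part 1.

If part 2 fails, then $f_D$ is a limit of finite sums of tensors $h_1\odot\cdots\odot h_D$ with $h_1\in\mathcal V_X$. For each such tensor, (F1) and Lemma 3.1 give $j^{-D/2}I_D(h_1\odot\cdots\odot h_D)\to0$ in $P_j$-probability. The same holds for $j^{-D/2}(X-I_D(f_D))$. A remainder kernel of norm $\eta$ contributes at most $K\eta j^{D/2}$, with probability tending to one. Thus $j^{-D/2}X\to0$ in $P_j$-probability, contrary to Lemma 3.1. ∎

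**Lemma 3.4.** *Suppose $\mathcal L(X)\subset\mathcal U$, where $\mathcal U$ is finite dimensional, and let $\xi$ be as in (F3). Write a polynomial $Y$ as a finite sum $\sum_aY_aG_a(\xi)$, where the $G_a$ are ordinary polynomials and the $Y_a$ are linearly independent $\mathcal F(\mathcal U^\perp)$-measurable polynomials. If $Y$ is small, then so is every $G_a(\xi)$.*

*Proof.* The variable $I_D(f_D)$ is a polynomial in $\xi$. Applying (F3) to the lower terms of $X$ gives

$$X=F(\xi)+\sum_{l=2}^D\ \sum_{|\alpha|=D-l}Z_\alpha\xi^\alpha,\qquad \deg Z_\alpha\le l-1,$$

where $F$ is an ordinary polynomial and the $Z_\alpha$ are $\mathcal F(\mathcal U^\perp)$-measurable. Put $\tau=\max_\alpha|Z_\alpha|^{1/(D-|\alpha|)}$, with $\tau=0$ if $D=1$. By (F1), $\|\tau^2\|_s\le Ks^{1-1/D}$. Hence $E\exp(b\tau^2)<\infty$ for every $b$. By Lemma 3.1, $\tau$ is small.

Lemma 3.1 also shows that, for suitable $c,K$ and every fixed $\eta>0$, the events

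$$A_j=\{|\xi|\le K\sqrt j,\ |F(\xi)|\ge cj^{D/2}\},\qquad B_j=\{\tau\le\eta\sqrt j\}$$

have $P_j$-probability tending to one. If $\eta$ is small enough, then $|X/F(\xi)-1|\le K\tau^2/j\le1/2$ on $A_j\cap B_j$. Consequently, on that event,

$$\exp(-K\tau^2)\le\{X/F(\xi)\}^{2j}\le\exp(K\tau^2). \tag{2}$$

Let $\tilde P_j$ have density proportional to $F(\xi)^{2j}1_{A_j}$. Under $\tilde P_j$, the field $\mathcal F(\mathcal U^\perp)$ keeps its original law and remains independent of $\xi$. In particular $\tilde P_j(A_j\cap B_j)\to1$. Integrating (2) and using $P_j(A_j\cap B_j)\to1$, we see that $EX^{2j}/E(F(\xi)^{2j}1_{A_j})$ stays between two positive constants for large $j$. So, for any events $\Omega_j$ and fixed $M$,

$$P_j(\Omega_j)\le K\tilde P_j(\Omega_j)^{1/2}+o(1),$$
$$\tilde P_j(\Omega_j)\le K\exp(KM^2)P_j(\Omega_j)+P(\tau>M)+o(1).$$

The first bound uses (2) and the Cauchy–Schwarz inequality, and the second uses (2) on $\{\tau\le M\}$. Smallness therefore has the same meaning under $P_j$ and $\tilde P_j$.

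By linear independence, the $L^2$ and $L^4$ norms of $\sum_ax_aY_a$ are both comparable to $|x|$. The Paley–Zygmund inequality gives $P(|\sum_ax_aY_a|\ge c|x|)\ge c$ for all $x$. Conditioning on $\xi$, we obtain

$$\tilde P_j(|Y|\ge cb)\ge c\,\tilde P_j\big(\max_a|G_a(\xi)|\ge b\big)$$

for every $b>0$, and the result follows. ∎

The last lemma is where the number of noise sources enters.

**Lemma 3.5.** *Let $\mathcal U,\mathcal V$ be closed subspaces with $S^k\mathcal U\subset\mathcal V$ for all $k\ne0$. If the projection of $\mathcal U$ onto $\mathcal V^\perp$ has dimension at least $d$, then $\dim\mathcal U=d$ and $\mathcal U\cap\mathcal V=\{0\}$.*

*Proof.* Choose $u_1,\ldots,u_d\in\mathcal U$ and $v_1,\ldots,v_d\in\mathcal V^\perp$ with $\langle u_a,v_b\rangle=\delta_{ab}$. Let hats denote Fourier series. For $h\in\mathcal U$ we have $\langle S^kh,v_b\rangle=0$ whenever $k\neq0$. So the integrable function $\hat v_b^*\hat h$ equals the constant $\langle h,v_b\rangle$ almost everywhere.

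The square matrices $\hat U=(\hat u_1,\ldots,\hat u_d)$ and $\hat V=(\hat v_1,\ldots,\hat v_d)$ thus satisfy $\hat V^*\hat U=I_d$, and hence $\hat U\hat V^*=I_d$. It follows that $h=\sum_b\langle h,v_b\rangle u_b$ for every $h\in\mathcal U$, which gives both conclusions. ∎

**Theorem 3.6.** *Let $z_t$ be a nonconstant Volterra process under (G), with $d=1$. Exactly one of the following holds.*

*(a) $z_t=g(\xi_t)$, where $g$ is an ordinary polynomial and $\xi_t=\langle S^tu,e\rangle$ with $|\hat u|=1$ almost everywhere. In this case $\xi_t$ is iid standard normal and $z_t$ is iid.*

*(b) For some finite $m$,*
$$\liminf_{j\to\infty}\ \max_{1\le|k|\le m}\ \frac{E(z_0^{2j}z_k^2)}{j\,E(z_0^{2j})}>0 .$$

*Consequently, (a) is equivalent to each of the following: $z_t$ is iid; $z_t$ is pairwise independent; $\rho_{i2}(k)=0$ for all even $i$ and all $k\ne0$.*

*Proof.* Clearly (a) implies the three listed properties, and each of them excludes (b). Suppose (b) fails, and take $X=z_0$. A diagonal argument gives an infinite set $J$ along which $E_j(z_k^2)/j\to0$ for every $k\ne0$. Each such $z_k$ is then small.

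Put $\mathcal U=\mathcal L(z_0)$, so that $\mathcal L(z_k)=S^k\mathcal U$. By Lemma 3.3, $S^k\mathcal U\subset\mathcal V_X$ for $k\neq0$, and $\mathcal U$ has a nonzero projection onto $\mathcal V_X^\perp$. Lemma 3.5 gives $\mathcal U=\mathbb Ru$ with $|u|=1$, and $\mathcal U\cap\mathcal V_X=\{0\}$.

Fix $k\ne0$ and write $z_k=\sum_aY_aG_a(\xi)$ as in Lemma 3.4. Every $G_a(\xi)$ is small. If one were nonconstant, Lemma 3.3 would place the nonzero space $\mathcal L(G_a(\xi))$ inside $\mathcal U\cap\mathcal V_X$. So all the $G_a$ are constant, and $z_k$ is $\mathcal F(\mathcal U^\perp)$-measurable.

Shifting back, every kernel $f_l$ of $z_0$ with $l\ge1$ lies in $\mathcal W^{\odot l}$, where

$$\mathcal W=\bigcap_{k\ne0}(S^k\mathcal U)^\perp .$$

In particular $\mathcal U\subset\mathcal W$, so the shifts of $u$ are orthonormal and $|\hat u|=1$. Since $S^k\mathcal W\subset\mathcal U^\perp$ for $k\ne0$, Lemma 3.5 applies to the pair $(\mathcal W,\mathcal U^\perp)$ and gives $\mathcal W=\mathcal U$. Hence $z_0$ is a polynomial in $\langle u,e\rangle$. ∎

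The rate in (b) cannot be improved. For a centered Gaussian linear process of unit variance, $E_j(z_k^2)=1+2j\rho_{11}^2(k)$.

**Theorem 3.7.** *Let $z_t=(z_{t1},\ldots,z_{td})'$ have Volterra components driven by the same $d$-dimensional Gaussian noise. Assume that no nonzero ordinary polynomial vanishes at $z_0$ almost surely, as is the case if $z_0$ has a density. Suppose*
$$\mathrm{cov}\big(g(z_0),z_{ka}^2\big)=0$$
*for every ordinary polynomial $g$, every $a$ and every $k\ne0$. Then $z_t=G(\xi_t)$, where $G$ is a polynomial map and $\xi_t$ is an iid $\mathcal N(0,I_d)$ sequence obtained by linearly filtering $e_t$. In particular, $z_t$ is iid.*

*Proof.* Let $X$ range over all nonconstant variables $g(z_0)$, and let $J$ contain all positive integers. Let $\mathcal U$ be the closed span of the spaces $\mathcal L(X)$. Put $\mathcal V=\bigcap_X\mathcal V_X$, and let $\Pi$ be the projection onto $\mathcal V^\perp$.

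For each tilt, $E_j(z_{ka}^2)=E(z_{ka}^2)$ when $k\ne0$. Every polynomial in $z_k$ is therefore tight, and hence small. By Lemma 3.3, $S^k\mathcal U\subset\mathcal V$ for $k\ne0$. The same lemma shows that $\Pi^{\otimes l}f_l\ne0$ whenever some $X$ has leading kernel $f_l$.

Suppose $s=\dim\Pi\mathcal U$ is finite, and let $D_0$ bound the degrees of the components. The space $\{g(z_0):\deg g\le N\}$ has dimension $\binom{N+d}d$. Filter it by degree in the noise, which is at most $ND_0$. The map $X\mapsto\Pi^{\otimes l}f_l$ embeds the $l$th quotient of this filtration in $(\Pi\mathcal U)^{\odot l}$. Hence

$$\binom{N+d}d\le\binom{ND_0+s}s\qquad\text{for all }N,$$

which forces $s\ge d$. Lemma 3.5 therefore applies, giving $\dim\mathcal U=d$ and $\mathcal U\cap\mathcal V=\{0\}$.

Now expand a component of $z_k$, $k\neq0$, as in Lemma 3.4. Each $G_a(\xi)$ is small under every tilt. If it were nonconstant, $\mathcal L(G_a(\xi))$ would lie in $\mathcal U\cap\mathcal V$. So $z_k$ is $\mathcal F(\mathcal U^\perp)$-measurable. With $\mathcal W$ as in the preceding proof, $z_0$ is then $\mathcal F(\mathcal W)$-measurable, and $\mathcal U\subset\mathcal W$. Lemma 3.5 again gives $\mathcal W=\mathcal U$. Take $\xi_t=(\langle S^tu_a,e\rangle)_a$ for an orthonormal basis $(u_a)$ of $\mathcal U$. ∎

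**Theorem 3.8.** *Under (N), let $z_t=F(e_t,\ldots,e_{t-M})$, where the polynomial $F$ involves at least two of its arguments. Then*
$$\max_{1\le|k|\le M}\frac{E(z_0^{2j}z_k^2)}{E(z_0^{2j})}\longrightarrow\infty .$$

*Proof.* Suppose not, and take $X=z_0$. Along some $J$, every $z_k$ with $k\ne0$ is tight; for $|k|>M$ this holds by independence.

We claim that a tight polynomial is a polynomial in tight linear forms. Fix a finite set of noise variables. Choose linear coordinates $(x,y)$ for them such that $x$ is a basis of the tight linear forms. Suppose some tight polynomial involves $y$, and let $Y$ be one of least degree.

Each first partial derivative of $Y$ is a finite linear combination of translates of $Y$, so it is tight by Lemma 3.2. By minimality it depends on $x$ only. All second derivatives involving $y$ therefore vanish, and $Y=G(x)+b'y$ with $b\ne0$. Then $b'y$ is tight, contrary to the choice of $x$. This proves the claim.

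By the claim, the gradient of $z_k$ at any fixed point defines a tight linear form when $k\ne0$. Choose a point where two partial derivatives of $z_0$ are nonzero, and let $h$ be the gradient there. Then $\langle S^kh,e\rangle$ is tight for every $k\ne0$. Let $a<b$ be the first and last indices in the support of $h$.

For $t\notin[-M,0]$, the variable $e_t$ is independent of $X$ and hence tight. For $t>a$, the form $\langle S^{t-a}h,e\rangle$ is a nonzero multiple of $e_t$ plus later terms. Descending induction shows that $e_t$ is tight for all $t>a$. Ascending induction with $S^{t-b}h$ shows the same for all $t<b$. Thus every $e_t$ is tight, and so is $X$. This contradicts Lemma 3.1. ∎

**Corollary 3.9.** *Let $z_t$ be as in Theorem 3.6. Suppose the ARMA estimates converge in probability to a value $\beta_*$ whose polynomials $\Phi_*,\Theta_*$ have all roots outside the unit circle. Put $\varepsilon_t=\Theta_*(B)^{-1}\Phi_*(B)(z_t-\mu_*)$. Then one of the following holds.*

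1. *The $\varepsilon_t$ are iid, so that the limiting ARMA model is correct.*
2. *For all sufficiently large fixed $m$ and $r$, the ratio $C_{m,r}/n$ converges in probability to a constant in $(0,\infty]$.*

*The same holds for an AR model fitted to a nonconstant polynomial moving average under (N).*

*Proof.* The process $\varepsilon_t$ is nonconstant and belongs to the same class as $z_t$. If it is not iid, Theorem 3.6 or 3.8 gives $\mathrm{cov}(\varepsilon_0^{2j},\varepsilon_k^2)>0$ for some $j$ and some $k\ne0$.

For $r\ge2j$ and $m\ge|k|$, the population matrix $\Gamma_r(m)$ is therefore not block diagonal. Its diagonal blocks are positive definite, because $\varepsilon_0$ is unbounded. Fischer's determinant inequality, with its equality case, gives $|\Gamma_r(m)|<|\Gamma_r(0)|^{m+1}$.

Near $\beta_*$, the coefficients of $\Phi/\Theta$ and their derivatives decay geometrically. So, for some $\lambda<1$ and with probability tending to one,

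$$|\hat\varepsilon_t-\varepsilon_t|\le K\sum_{i\ge0}\lambda^i\big(|\hat\beta-\beta_*|+1\{i\ge t\}\big)(1+|z_{t-i}|)\qquad\text{for all }t\le n.$$

Hence $n^{-1}\sum_t|\hat\varepsilon_t-\varepsilon_t|^s\to0$ in probability for every $s\ge1$. Hölder's inequality and the ergodic theorem give $\hat\Gamma_r(m)\to\Gamma_r(m)$ in probability. ∎

### 3.2. Permutation Algorithm

The required $m$ and $r$ depend on the process. When only the mean is fitted, the following procedure avoids choosing them. Let $L_n<n$ be any sequence of integers tending to infinity.

1. Compute $T_l=C_{l,l}$ for $l=1,\ldots,L_n$.
2. Let $p_l$ be the proportion of permutations of the data for which this statistic is at least $T_l$.
3. Reject independence if $p_l\le\alpha/\{l(l+1)\}$ for some $l$.

**Corollary 3.10.** *For every $n$, this test has level at most $\alpha$ under every iid law. Its power tends to one against every process in Theorem 3.6 or 3.8 that is not iid.*

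*Proof.* The level follows from exchangeability and $\sum_l1/\{l(l+1)\}=1$. Under an alternative, use Corollary 3.9 to fix $l$ such that $T_l/n$ has a positive limit.

Permute the data uniformly, and expand the square of a sample covariance of two centered powers at a nonzero lag. Sampling with replacement would give mean zero to each term with four distinct positions. Without replacement, the conditional mean of such a term is $O_P(1/n)$, since all sample moments are $O_P(1)$. The other $O(n)$ terms have conditional means $O_P(1)$. So the permuted covariance has conditional second moment $O_P(1/n)$.

The matrix $\hat\Gamma_l(0)$ is unchanged by permutation and has a nonsingular limit. Therefore the permuted value of $T_l/n$ tends to zero in probability, and so does $p_l$. ∎

**Remark 1.** Theorem 3.6 also applies to tests such as that of [9]. Wherever such a test is consistent against pairwise dependence within this class, it is consistent against all serial dependence.

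## 4. Studies on the Number of Powers

We now show that the order $r$ in Corollary 3.9 cannot be fixed in advance.

### 4.1. Any Fixed Number of Powers

**Theorem 4.1.** *For each $r\ge2$ there is a polynomial $F$ of degree at most $2r-1$ such that, with Gaussian noise, $z_t=F(e_t,e_{t-1})$ is not iid but $\rho_{ij}(k)=0$ for all $i,j\le r$ and $k\ne0$.*

*Proof.* Let $H_i$ be the monic Hermite polynomials, and consider

$$z_t=e_t+\delta H_{r+1}(e_{t-1})+\sum_{a,b=1}^rx_{ab}H_{a-1}(e_t)H_b(e_{t-1}).$$

Only lag one needs attention. The functions $\Psi_{ij}(\delta,x)=\mathrm{cov}(H_i(z_1),H_j(z_0))$, for $1\le i,j\le r$, are polynomials that vanish at the origin. Their derivative there, along a perturbation $\psi(e_t,e_{t-1})$, is

$$\mathrm{cov}\big(H_i'(e_1)\psi(e_1,e_0),H_j(e_0)\big)+\mathrm{cov}\big(H_i(e_1),H_j'(e_0)\psi(e_0,e_{-1})\big).$$

The second term is zero by independence. Since $H_i'=iH_{i-1}$, the first gives $\partial\Psi_{ij}/\partial x_{ab}=i!\,j!\,\delta_{ia}\delta_{jb}$. The implicit function theorem therefore provides a zero of $\Psi$ for every small $\delta$. When $\delta\neq0$, the resulting $F$ involves both arguments, so Theorem 3.8 shows that $z_t$ is not iid. ∎

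This process is 1-dependent, so its sample correlations at nonzero lags are $O_P(n^{-1/2})$ for $i,j\le r$. With only the mean fitted, $C_{m,r}$ and $C_m$ thus remain bounded in probability for every fixed $m$.

### 4.2. Residuals and Their Squares

For $r=2$ the preceding construction uses a cubic. A quadratic is enough if two-sided memory is allowed. This degree is the least possible, since an uncorrelated Gaussian process is iid.

**Theorem 4.2.** *There is a Volterra process of degree two under (G), with absolutely summable kernels, that is not iid and has $\rho_{ij}(k)=0$ for all $i,j\le2$ and $k\ne0$. Thus the population matrix $R(m)$ of [19] is the identity for every $m$.*

*Proof.* Take $z_0=\langle a,e\rangle+(\delta/2)I_2(A)$, and write $a_k=S^ka$ and $A_k=S^kAS^{-k}$. We use the standard expansion

$$\log E\exp\{\langle v,e\rangle+\tfrac12I_2(N)\}=\tfrac12\sum_{l\ge0}v'N^lv+\sum_{l\ge2}\frac{\mathrm{tr}\,N^l}{2l},\qquad\|N\|<1.$$

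For $\delta\neq0$, it shows that the joint cumulants of $(z_0,z_k)$ of orders $(1,1)$, $(2,1)$ and $(2,2)$ are nonzero multiples of

$$\begin{aligned}
\Psi_1(k)&=a'a_k+\tfrac12\delta^2\,\mathrm{tr}(AA_k),\\
\Psi_2(k)&=a'A_ka+2a'Aa_k+\delta^2\,\mathrm{tr}(A^2A_k),\\
\Psi_3(k)&=|Aa_k+A_ka|^2+2\langle Aa,A_ka_k\rangle+\delta^2\,\mathrm{tr}\big(A^2A_k^2+\tfrac12AA_kAA_k\big).
\end{aligned}$$

By stationarity, it suffices to make $\Psi_1$ and $\Psi_3$ vanish for $k\ge1$, and $\Psi_2$ for $k\ne0$.

Set $a(0)=1$ and $a(k)=x_k$ for $k\ge1$. Set $A(0,k)=A(k,0)=y_k$ for $k\ge0$, and $A(k,k)=w_k$ for $k\ne0$. All other entries are zero. Fix $y_0=1$ and $y_1=-2$, and put $y_k=0$ for $k<0$. The unknowns are the $\ell^1$ sequences $(x_k)_{k\ge1}$, $(y_k)_{k\ge2}$ and $(w_k)_{k\ne0}$.

Each term of $\Psi$ is multilinear in the kernels. Its absolute sum over $k$ is bounded by a constant times the product of their entrywise $\ell^1$ norms. So $\Psi$ is a continuous polynomial map between $\ell^1$ spaces. At $\delta=0$ and $x=0$, we have $\Psi_1=0$ and

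$$\Psi_2(k)=w_{-k}+2y_k,\qquad \Psi_3(k)=(y_k+w_{-k})^2+w_k^2+2\sum_{i\ge0}y_iy_{i+k}.$$

These vanish when $w_{-1}=4$ and all other unknowns are zero. At that point the derivative satisfies $\dot\Psi_1=\dot x$. When $\dot x=0$, it also satisfies

$$\dot\Psi_2(k)=\dot w_{-k}+2\dot y_k,\qquad\dot\Psi_3(1)=4\dot w_{-1}-4\dot y_2,\qquad\dot\Psi_3(k)=2\dot y_k-4\dot y_{k+1}\quad(k\ge2).$$

This system has a bounded inverse on $\ell^1$. Indeed, $\dot\Psi_2(1)$ determines $\dot w_{-1}$, and then $\dot\Psi_3(1)$ determines $\dot y_2$. The stable recursion $\dot y_{k+1}=\dot y_k/2-\dot\Psi_3(k)/4$ determines the rest of $\dot y$, after which $\dot\Psi_2$ determines $\dot w$.

The full derivative is block triangular, and hence invertible. The implicit function theorem gives a solution for every small $\delta\ne0$. Since $A(0,0)A(1,1)-A(0,1)^2$ is close to $-4$, the kernel $A$ does not have rank one. By Theorem 3.6, the process is not iid. ∎

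To first order, the process just constructed is

$$z_t=e_t+\tfrac\delta2\big(e_t^2-4e_te_{t+1}+4e_{t-1}^2-5\big)+O_{L^2}(\delta^2).$$

## 5. Illustrative Applications

### 5.1. Models That Are Linear in the Current Noise

Two of the alternatives simulated in [19], taken there from [15] and [25], are

$$\text{M1: } z_t=e_t-0.3e_{t-1}+0.2e_{t-2}+0.4e_te_{t-2}-0.25e_{t-2}^2,\qquad\text{M5: } z_t=e_t+0.8e_{t-2}^2 .$$

Both are causal, and both are nonconstant affine functions of $e_t$ given the past. Consider any Gaussian Volterra process of degree at least two with these properties.

Its limiting residual $\varepsilon_0$ is $z_0$ plus a function of the past, so it too is affine and nonconstant in $e_0$. Suppose $\varepsilon_0=g(\langle u,e\rangle)$. Then $u(0)\ne0$, and so $g$ is affine. But then $z_t$ would have degree one. Hence the second case of Corollary 3.9 holds, whatever ARMA orders are fitted.

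### 5.2. The Direction of the Lag

Model M5 also shows why both signs of $k$ appear in Theorem 3.6. Let $\mu_N=Ee_0^{2N}$, so that $\binom Ni\mu_{N-i}\le\mu_N/i!$. Binomial expansion gives

$$E(z_0^{2j}e_0^4)\le0.8^{2j}\mu_{2j}\,E\{e_0^4\exp(1.25|e_0|)\},\qquad E(z_0^{2j})\ge0.8^{2j}\mu_{2j}.$$

So $E_j(z_2^2)$ is bounded in $j$. At nonzero lags other than $\pm2$, the variable $z_k$ is independent of $z_0$. The divergence in Theorem 3.6 therefore occurs only at $k=-2$: an extreme value of M5 points to a large earlier value, but not to a large later one.

## 6. Discussion

For Volterra processes driven by one Gaussian noise, the generalized correlations contain all the information needed to decide independence. It is enough to correlate even powers with squares, at lags of both signs. Any fixed truncation loses this property, and the truncation used in $C_m$ loses it at degree two.

The results have several limits. They concern consistency, and we give no bound on the required $r$ and no finite sample study. High powers are estimated poorly, so a large $r$ need not help in short series. Student's $t$ noise is not covered, nor are bilinear models of infinite degree. Some condition on the noise is necessary, since $e_te_{t-1}$ is iid when the $e_t$ are symmetric random signs. The number of sources matters as well. With two sources, the scalar series $e_{t,1}^2+e_{t,2}+e_{t-1,2}$ is dependent, yet the calculation of Section 5.2 shows that it fails (b).

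Two questions remain open here. Theorem 4.1 shows that the number of powers must grow at least linearly with the degree, but we do not know whether it can be bounded in terms of the degree alone. We also do not know whether pairwise independence implies independence for a scalar Volterra series driven by several noises.
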